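\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\MF}{\mathcal{MF}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\up}{{\uparrow}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{Search Queries in Disjunctive Datalog\\ under Minimal Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furfaro, Greco and Greco proved that disjunctive datalog under minimal founded
semantics captures $\Sigma_2^P$ and $\Pi_2^P$ on yes/no queries. We extend their
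theorem to search queries, whose answers are the restrictions of the models to
the output predicates. A search query is expressible if and only if being an
answer is in $\Sigma_2^P$ and including an answer is in NP. Nonrecursive programs
with denials and one ground disjunctive fact suffice, and the original theorem
holds for such programs even without denials. On ordered databases,
head-cycle-free programs without denials or odd cycles express exactly those
expressible queries which always have an answer. It follows that the complexity
bounds conjectured for these programs by the same authors fail unless
$\NP=\coNP$. It also follows that minimal founded and stable model semantics
express the same search queries if and only if $\NP=\coNP$.
\end{abstract}

\section{Introduction}

The standard semantics for disjunctive databases select the minimal, the perfect
or the stable models of a program (Gelfond and Lifschitz 1991; Przymusinski
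1991). Eiter, Gottlob and Mannila (1997) showed that under brave inference all
three capture $\Sigma_2^P$. Furfaro, Greco and Greco (2004), cited below as FGG,
introduced the \emph{minimal founded} semantics, which reads disjunction more
inclusively. Their main theorem states that it captures $\Sigma_2^P$ under brave
and $\Pi_2^P$ under cautious inference, just as stable models do. Other
relaxations of disjunctive stable models have been studied since (Shen and Eiter
2019; Aguado et al.\ 2025).

These capturing theorems concern the truth of a goal in some model or in all
models. A program is often used differently: each of its models is a solution of
a problem, and the program defines a \emph{search query}. Search queries were
classified by complexity by Leone, Palopoli and Sacc\`a (1999), and datalog
languages for NP search problems were given by Greco and Sacc\`a (2002) and by
Greco et al.\ (2010). We know of no earlier characterization of the search
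queries expressible with minimal founded models, or with the perfect models of
stratified disjunctive programs.

FGG also left a conjecture. For head-cycle-free programs, stable model reasoning
drops to the first level of the polynomial hierarchy (Ben-Eliyahu and Dechter
1994). FGG expected a similar drop for their semantics when constraints never
force several atoms of one head, and they proposed the head-cycle-free programs
without odd cycles as a syntactic class. For this class brave reasoning should be
in NP, cautious reasoning in coNP, and one model computable in polynomial time.

\subsection*{Motivating examples}

The first example shows that the dependency graph can hide much of the behaviour
of a program.

\begin{example}\rm
Consider the nonrecursive program
\[
\begin{array}{llll}
t\vee u\leftarrow & t\leftarrow & a\leftarrow u & b\leftarrow u\\
\leftarrow\neg a,\neg b\qquad & \leftarrow a,\neg b\qquad & \leftarrow b,\neg a\qquad
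\end{array}
\]
Classically, the denials say $a\vee b$, $b\leftarrow a$ and $a\leftarrow b$, which
is a head cycle. The only minimal model is $\{t,a,b\}$. It is not stable, but it
is founded, because the first rule makes $u$ available for deriving $a$ and $b$.
\hfill$\Box$
\end{example}

The second example shows a difference between the semantics which the known
capturing theorems do not detect.

\begin{example}\rm
Suppose we want a program which has a model for every input graph, and whose
models all report, by an atom $g$, whether the graph is 3-colourable. Under
perfect model semantics $g$ may stand for either ``colourable'' or ``not
colourable'', since a further stratum can negate it. We shall see that under
minimal founded semantics $g$ can stand for ``not colourable'', but it cannot
stand for ``colourable'' unless $\NP=\coNP$.
\hfill$\Box$
\end{example}

\subsection*{Contributions}

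Let $\CC$ be the class of search queries for which ``$O$ is an answer on $D$'' is
in $\Sigma_2^P$ and ``$O$ includes an answer on $D$'' is in NP.

\begin{itemize}
\item We prove that minimal founded semantics expresses exactly $\CC$. No order
on the database is assumed, and nonrecursive programs with denials and one ground
disjunctive fact suffice (Theorem~\ref{main}).

\item We deduce the theorem of FGG for nonrecursive programs with one ground
disjunctive fact and no denials (Theorem~\ref{bound}).

\item On ordered databases, we show that head-cycle-free programs without denials
or odd cycles express exactly the queries of $\CC$ which always have an answer.
Two ground disjunctive facts suffice (Theorem~\ref{odd}). With only one, we get
exactly the queries of $\CC$ for which some answer is computable in polynomial
time (Theorem~\ref{easy}). Hence the conjectured bounds on reasoning fail unless
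$\NP=\coNP$, and the conjectured bound on computing a model fails unless
$\mathrm P=\NP$.

\item We characterize what is expressible when an answer may be decoded from a
model in polynomial time. For queries which always have an answer, this is
precisely the power of stratified programs under perfect model semantics
(Theorem~\ref{rank}).
\end{itemize}

Our constructions build on the saturation technique of Eiter and Gottlob (1995)
and on the idea of guessing an order, used by Eiter, Gottlob and Mannila (1997).
The main additional step is to saturate a polynomially long chain of guesses, so
that minimal models become the maximal runs of a nondeterministic process.

\subsection*{Organization of the paper}

Section~2 fixes the notation. Section~3 proves a closure property of founded
models and the simulation of processes. Section~4 contains the main theorem.
Section~5 deals with head-cycle-free programs, and Section~6 with perfect and
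stable models. Section~7 lists some open questions.

\section{Preliminaries}

A \emph{program} is a finite set of function-free rules
\[
A_1\vee\dots\vee A_k\leftarrow B_1,\dots,B_m,\neg C_1,\dots,\neg C_l .
\]
The rule is a \emph{denial} if $k=0$, \emph{normal} if $k=1$ and
\emph{disjunctive} if $k\ge2$. As in FGG, there are no built-in predicates and
variables range over the Herbrand universe. Predicates are \emph{base} or
\emph{derived}, and base predicates do not occur in heads. A \emph{database} $D$
is a finite set of ground base atoms, and $P_D$ is $P$ with these atoms added as
facts.

For a set $M$ of ground atoms, the reduct $P/M$ is obtained from the ground
instantiation of $P$ by deleting the rules which negate an atom of $M$ and erasing
the remaining negative literals. $M$ is \emph{stable} if it is a minimal model of
$P/M$. Let $\Gamma_P(M)$ be the least set which contains \emph{all} the head
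atoms of a rule of $P/M$ whenever it contains the body of that rule.

\begin{definition}[FGG, Definition 4]\label{mf}\rm
A model $M$ of $P$ is \emph{founded} if $M\subseteq\Gamma_P(M)$. The set $\MF(P)$
of \emph{minimal founded} models consists of the minimal models of $P$ which are
founded.
\end{definition}

The \emph{dependency graph} of a ground program has an edge from each body atom of
a rule to each of its head atoms. The edge is negative if the body atom is
negated, and positive otherwise. $P$ is \emph{head-cycle-free} if, for every $D$,
no two head atoms of a ground rule of $P_D$ are reachable from each other along
positive edges. $P$ is \emph{odd-cycle-free} if it has no denials and, for every
$D$, no cycle in the graph of the ground program has an odd number of negative
edges. $P$ is \emph{nonrecursive} if the analogous graph on predicates is acyclic.

$P$ is \emph{stratified} if it has no denials and its predicates can be divided
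into strata so that, in each rule, the head predicates share a stratum, positive
body predicates are not higher, and negated ones are lower. Its \emph{perfect}
models are obtained by choosing, stratum after stratum, a minimal model of the
rules for that stratum. They coincide with its stable models (Przymusinski 1991).
A \emph{semipositive} program consists of normal rules which negate only base
predicates; it computes the least set of derived atoms closed under its rules.

\medskip
Fix an input scheme $\sigma$, an output scheme $\tau$ and a finite set $W$ of
constants. Let $U_D$ consist of $W$ and the constants of $D$, and put $n=|U_D|$.
A \emph{$\tau$-instance} is a finite set of ground $\tau$-atoms, and $M|_\tau$ is
the set of $\tau$-atoms of $M$. A mapping is \emph{generic} if it commutes with
the permutations of the domain which fix $W$ pointwise. Enlarging $W$ preserves
genericity, so we assume $|W|\ge2$.

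\begin{definition}\rm
A \emph{search query} is a generic mapping $R$ which assigns to each database $D$
over $\sigma$ a set $R(D)$ of $\tau$-instances over $U_D$, the \emph{answers}. It
is \emph{total} if $R(D)$ is never empty. A program $P$ \emph{expresses} $R$ if
\[
R(D)=\{M|_\tau : M\in\MF(P_D)\}\quad\text{for every }D .
\]
Expressibility under stable or perfect model semantics is defined likewise.
\end{definition}

\begin{definition}\rm
The \emph{graph} of $R$ is $\{(D,O):O\in R(D)\}$. Its \emph{upward closure}
$\up R$ is the set of pairs $(D,O)$ such that the $\tau$-instance $O$ includes a
member of $R(D)$. We write $R\in\CC$ if the graph is in $\Sigma_2^P$ and $\up R$
is in NP.
\end{definition}

A \emph{database collection} is a generic set of databases. A database is
\emph{ordered} if it has relations $\pr{first}$, $\pr{last}$ and $\pr{succ}$ which
give the endpoints and the successor relation of a linear order of $U_D$. A query
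\emph{on ordered databases} is defined on these databases only, and may depend on
the order. An ordered database has a canonical copy, in which the elements outside
$W$ are renamed by their ranks. Running an algorithm on this copy makes it generic.

We use four known results.

\begin{fact}[FGG, Theorem 1]\label{smmf}
Every stable model is minimal founded.
\end{fact}

\begin{fact}[Papadimitriou 1985; Abiteboul et al.\ 1995, Section 17.4]\label{ptime}
On ordered databases, every generic polynomial-time mapping to instances over
$U_D$ is computed by a semipositive program with constants in $W$.
\end{fact}

Constants cause no difficulty here, since equality and inequality with a constant
are definable from $\pr{succ}$ without negation.

\begin{fact}[Dung 1992]\label{dung}
A finite ground program of normal rules without odd cycles has a stable model.
\end{fact}

\begin{fact}[Ben-Eliyahu-Zohary and Palopoli 1997]\label{bzp}
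A minimal model of a ground head-cycle-free program without negation or denials
can be computed in polynomial time.
\end{fact}

\section{Founded Models and Maximal Runs}

All our upper bounds rest on the following observation.

\begin{lemma}\label{down}
If $M$ is a founded model of $P$ and $N\subseteq M$ is a model of $P$, then $N$ is
founded. Hence $\MF(P)$ is the set of minimal elements among the founded models,
and every founded model includes a minimal founded one.
\end{lemma}
\begin{proof}
Since $N\subseteq M$, we have $P/M\subseteq P/N$. Thus
$N\subseteq M\subseteq\Gamma_P(M)\subseteq\Gamma_P(N)$.
\end{proof}

Note also that the base atoms of a founded model of $P_D$ are exactly those of $D$.

Definition~\ref{mf} lets a derivation pass through atoms which are false in $M$.
Proposition~2 of FGG asserts that deleting these atoms from the heads makes no
difference. The next example shows that it can.

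\begin{example}\label{variant}\rm
The program $\{a\vee b\leftarrow;\ \ c\leftarrow b;\ \ \leftarrow\neg c\}$ has the
minimal founded model $\{a,c\}$. Once $b$ is deleted from the first head, $c$ is
no longer derivable.
\hfill$\Box$
\end{example}

We follow Definition~\ref{mf} throughout and do not use that proposition. The
stricter reading which it suggests is discussed at the end of Section~5.

We now introduce an intermediate language.

\begin{definition}\rm
A \emph{basic program} $B$ consists of \emph{guesses}
$q(\bar X)\vee q'(\bar X)\leftarrow$ and of \emph{definite rules}, that is, normal
rules which negate only base predicates. Its constants are in $W$. A \emph{model
of $B$ on $D$} is a set $I$ of derived atoms over $U_D$ such that $D\cup I$
satisfies $B$. The set of minimal such $I$ is denoted by $\Min(B,D)$.
\end{definition}

\begin{definition}\rm
A \emph{process} is given by a scheme $\gamma\supseteq\tau$ and two generic
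polynomial-time conditions $\pr{Init}(D,G)$ and $\pr{Step}(D,G,G')$. Here $D$ is an
ordered database and the \emph{states} $G,G'$ are $\gamma$-instances over $U_D$. A
\emph{run} on $D$ is a possibly empty sequence $G_0,\dots,G_{\ell-1}$ of states
whose first member satisfies $\pr{Init}$ and whose consecutive members satisfy
$\pr{Step}$. It is \emph{maximal} if it is not a proper prefix of a run. We require
that, for some fixed $d$, all runs have length at most $n^d$.
\end{definition}

\begin{lemma}\label{runs}
For every process there is a basic program $B$, with a propositional atom
$\pr{fail}$, such that for every ordered $D$ there is a bijection
$\rho\mapsto I_\rho$ from the maximal runs onto $\Min(B,D)$ with these properties:
\begin{enumerate}
\item $\pr{fail}\in I_\rho$ if and only if $\rho$ is empty;
\item if $\rho=G_0,\dots,G_{\ell-1}$ is nonempty, then
$I_\rho|_\tau=\bigcap_{k<\ell}G_k|_\tau$.
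\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=n^d$ and identify the $d$-tuples over $U_D$ with $0,\dots,L-1$ in
lexicographic order. We write $K,J$ for $d$-tuples of variables. Definite rules
over the order relations define $\pr{zero}(K)$, $\pr{top}(K)$ and
$\pr{next}(J,K)$, meaning $K=0$, $K=L-1$ and $K=J+1$. For each $p\in\gamma$ we use
two predicates $p^+(K,\bar X)$ and $p^-(K,\bar X)$, which say that $p(\bar X)$ is,
or is not, in the $K$-th state.

By Fact~\ref{ptime} there are semipositive programs $T_0$ and $T_1$, with disjoint
derived predicates, such that $T_0$ derives $\pr{reject}_0$ exactly when
$\pr{Init}(D,G)$ fails, and $T_1$ derives $\pr{reject}_1$ exactly when
$\pr{Step}(D,G,G')$ fails. Give all their derived predicates the extra argument
$K$, and modify them as follows.
\begin{itemize}
\item In $T_0$, add $\pr{zero}(K)$ to each body. Replace the literals $p(\bar t)$
and $\neg p(\bar t)$ about $G$ by $p^+(K,\bar t)$ and $p^-(K,\bar t)$.
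\item In $T_1$, add $\pr{next}(J,K)$ to each body. Replace the literals about $G$
by atoms $p^\pm(J,\bar t)$, and those about $G'$ by atoms $p^\pm(K,\bar t)$.
\end{itemize}
Call the predicates $p^\pm$ and the derived predicates of $T_0,T_1$ \emph{local}.
The program $B$ consists of the rules above and of
\[
\begin{array}{lll}
r_1: & p^+(K,\bar X)\vee p^-(K,\bar X)\leftarrow & (p\in\gamma)\\
r_2: & \pr{off}(K)\leftarrow\pr{reject}_i(K) & (i=0,1)\\
r_3: & \pr{off}(K)\leftarrow\pr{next}(J,K),\ \pr{off}(J)\\
r_4: & q(K,\bar X)\leftarrow\pr{off}(K) & (q\text{ local})\\
r_5: & \pr{fail}\leftarrow\pr{zero}(K),\ \pr{off}(K)\\
r_6: & \pr{all}_p(K,\bar X)\leftarrow\pr{zero}(K),\ p^+(K,\bar X) & (p\in\tau)\\
r_7: & \pr{all}_p(K,\bar X)\leftarrow\pr{next}(J,K),\ \pr{all}_p(J,\bar X),\ p^+(K,\bar X) & (p\in\tau)\\
r_8: & p(\bar X)\leftarrow\pr{top}(K),\ \pr{all}_p(K,\bar X) & (p\in\tau).
\end{array}
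\]
\emph{Slot $k$} consists of $\pr{off}(k)$ and the local atoms with first argument
$k$. The \emph{code} of a state $G$ in slot $k$ contains $p^+(k,\bar a)$ for
$p(\bar a)\in G$, and $p^-(k,\bar a)$ for $p(\bar a)\notin G$.

For any run $\rho=G_0,\dots,G_{\ell-1}$ define $I_\rho$ as follows. For $k<\ell$,
slot $k$ holds the code of $G_k$ and the atoms computed by $T_0$ on $G_0$ (if
$k=0$) or by $T_1$ on $G_{k-1},G_k$ (if $k>0$). For $k\ge\ell$, all atoms of slot
$k$ are true. The predicates outside the slots take the least values closed under
their rules. No reject atom is true in a slot $k<\ell$, so $I_\rho$ is a model. It
satisfies (1) by $r_5$ and (2) by $r_6$--$r_8$.

We claim that every model $I$ includes some $I_\rho$. By $r_1$, there are states
$G_0,\dots,G_{L-1}$ whose codes are included in $I$. Let $\rho$, of length $\ell$,
be the longest prefix of this sequence which is a run. Since $I$ is closed under
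the rules of $T_0$ and $T_1$, it includes the first $\ell$ slots of $I_\rho$. If
$\ell<L$, the test of $G_\ell$ fails, so $I$ contains a reject atom of slot $\ell$.
By $r_2$--$r_4$ it then contains all atoms of all slots $k\ge\ell$. The remaining
atoms of $I_\rho$ follow by definite rules, and the claim is proved.

Finally, $I_{\rho'}\subseteq I_\rho$ if and only if $\rho$ is a prefix of $\rho'$.
If it is a prefix, the two sets agree on the slots $k<\ell$, the other slots are
full in $I_\rho$, and the remaining predicates depend monotonically on the slots.
Conversely, let $I_{\rho'}\subseteq I_\rho$ and $k<\ell$. Then
$\pr{off}(k)\notin I_{\rho'}$, so $\rho'$ has a $k$-th state. Its code is included
in the code of $G_k$, so it is $G_k$. Thus $\rho\mapsto I_\rho$ is injective, and
the minimal models are the $I_\rho$ with $\rho$ maximal.
\end{proof}

We apply the lemma to a process which proposes an answer together with a witness.
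If the witness can be refuted, the process shrinks the proposal for as long as it
still includes an answer.

\begin{proposition}\label{core}
Let $R\in\CC$ be a query on ordered databases. There is a basic program $B$ such
that, for every ordered $D$,
\[
R(D)=\{I|_\tau : I\in\Min(B,D),\ \pr{fail}\notin I\}.
\]
Moreover, if $R(D)\ne\emptyset$, then no member of $\Min(B,D)$ contains $\pr{fail}$.
\end{proposition}
\begin{proof}
On an ordered database a relation of arity $e$ encodes a string of $n^e$ bits, and
$n\ge2$. Hence there are an arity $e$ and generic polynomial-time conditions $V,E$
such that, for every $\tau$-instance $O$ over $U_D$,
\[
O\in R(D)\iff\exists X\,\forall Y\ V(D,O,X,Y),\qquad
(D,O)\in\up R\iff\exists Z\ E(D,O,Z),
\]
where $X,Y,Z$ range over the $e$-ary relations on $U_D$.

A state is a tuple $(O,X,Y,Z,b)$, where $b$ is one bit. It is initial if $b=0$ and
$E(D,O,Z)$ holds. There is a step from $(O,X,Y,Z,b)$ to $(O',X',Y',Z',b')$ if
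$b'=1$, $E(D,O',Z')$ holds, and
\begin{enumerate}
\item[(a)] $b=0$, $O'=O$ and $V(D,O,X,Y')$ fails, or
\item[(b)] $b=1$ and $O'\subsetneq O$.
\end{enumerate}
If there are $m$ ground $\tau$-atoms over $U_D$, a run has at most $m+2$ states, so
this is a process. Let $B$ be given by Lemma~\ref{runs}. The sets $O$ never grow
along a run, so $I_\rho|_\tau$ is the last of them. The empty run is maximal if and
only if there is no initial state, that is, if and only if $R(D)=\emptyset$. It
remains to show that the nonempty maximal runs end in exactly the answers.

Suppose a maximal run has a single state $(O,X,Y,Z,0)$. A step of type (a) could
reuse $Z$. Since there is no such step, $V(D,O,X,Y')$ holds for all $Y'$, and
$O\in R(D)$.

Suppose a maximal run is longer and ends with $O$. Then $O$ includes an answer.
Since there is no step of type (b), no proper subset of $O$ includes an answer. So
$O$ itself is an answer.

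Conversely, let $O\in R(D)$. Choose $X$ such that $V(D,O,X,Y)$ holds for all $Y$,
and $Z$ such that $E(D,O,Z)$ holds. The single state $(O,X,\emptyset,Z,0)$ is a
maximal run.
\end{proof}

\section{Expressive Power and Complexity}

We can now state the main result. Its databases need not be ordered.

\begin{theorem}\label{main}
For a search query $R$ the following are equivalent:
\begin{enumerate}
\item[(i)] some program expresses $R$ under minimal founded semantics;
\item[(ii)] the graph of $R$ is in $\Sigma_2^P$ and its upward closure is in $\NP$;
\item[(iii)] $R$ is expressed by a nonrecursive program, with denials, whose only
disjunctive rule is the ground fact $t\vee u\leftarrow$.
\end{enumerate}
The same equivalence holds for queries on ordered databases.
\end{theorem}
\begin{proof}
Clearly (iii) implies (i). Let $P$ express $R$. Being a founded model of $P_D$ is
decidable in polynomial time and minimality is in coNP, so the graph is in
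$\Sigma_2^P$. By Lemma~\ref{down}, $(D,O)\in\up R$ if and only if $P_D$ has a founded
model $M$ with $M|_\tau\subseteq O$. This condition is in NP, which proves (ii).

Assume (ii). Regard $R$ as a query on ordered databases which ignores the order,
and let $B$ be given by Proposition~\ref{core}. In the following program $P$ the
predicates $\pr{first}$, $\pr{last}$ and $\pr{succ}$ are derived.
\[
\begin{array}{ll}
s_1: & t\vee u\leftarrow\qquad t\leftarrow\qquad \leftarrow u\\[2pt]
s_2: & q(\bar X)\leftarrow u\qquad(q=\pr{le},\text{ or }q\text{ a derived predicate of }B)\\[2pt]
s_3: & \pr{eq}(X,X)\leftarrow\qquad \pr{eq}(c,c)\leftarrow\quad(c\in W)\\[2pt]
s_4: & \leftarrow\neg\pr{le}(X,Y),\ \neg\pr{le}(Y,X)\\
     & \leftarrow\pr{le}(X,Y),\ \pr{le}(Y,Z),\ \neg\pr{le}(X,Z)\\
     & \leftarrow\pr{le}(X,Y),\ \pr{le}(Y,X),\ \neg\pr{eq}(X,Y)\\[2pt]
s_5: & \pr{nfirst}(X)\leftarrow\neg\pr{le}(X,Y)\qquad \pr{first}(X)\leftarrow\neg\pr{nfirst}(X)\\
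     & \pr{nlast}(X)\leftarrow\neg\pr{le}(Y,X)\qquad \pr{last}(X)\leftarrow\neg\pr{nlast}(X)\\
     & \pr{gap}(X,Y)\leftarrow\neg\pr{le}(Z,X),\ \neg\pr{le}(Y,Z)\\
     & \pr{succ}(X,Y)\leftarrow\neg\pr{le}(Y,X),\ \neg\pr{gap}(X,Y)\\[2pt]
s_6: & \leftarrow\pr{Body},\ \neg A_1,\dots,\neg A_k\qquad
       (A_1\vee\dots\vee A_k\leftarrow\pr{Body}\text{ a rule of }B)\\[2pt]
s_7: & \leftarrow\pr{fail}.
\end{array}
\]
The program is nonrecursive, and by $s_3$ the Herbrand universe of $P_D$ is $U_D$.

Let $M$ be a founded model of $P_D$. Its base atoms are those of $D$, it contains
$t$ but not $u$, and $\pr{eq}$ is the identity. By $s_4$, $\pr{le}$ is a linear
order $\le$. The rules $s_5$ have only negative body literals, and no other rule
has their predicates in the head. An atom of one of these predicates is therefore
in $M$ if and only if one of its bodies is true in $M$: one direction holds because
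$M$ is a model, the other because $M$ is founded. So $\pr{first}$, $\pr{last}$ and
$\pr{succ}$ describe $\le$. Let $D_\le$ be the resulting ordered database. By $s_6$
and $s_7$, the atoms of $M$ over the derived predicates of $B$ form a model $I$ of
$B$ on $D_\le$ with $\pr{fail}\notin I$.

Conversely, every linear order $\le$ and every such $I$ determine in this way a
model $M(\le,I)$ of $P_D$. It is founded, because $u$ belongs to
$\Gamma_{P_D}(M(\le,I))$ by $s_1$, and hence so do all the head atoms of $s_2$.

Distinct linear orders are incomparable under inclusion. Thus
$M(\le,I)\subseteq M(\le',I')$ if and only if the orders are equal and
$I\subseteq I'$. By Lemma~\ref{down}, the minimal founded models are the $M(\le,I)$
with $I\in\Min(B,D_\le)$ and $\pr{fail}\notin I$. For each order, their
restrictions to $\tau$ form $R(D)$, which proves (iii).

If the input is already ordered, omit $\pr{le}$, $s_4$ and $s_5$.
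\end{proof}

When the output is one propositional atom, the theorem describes brave and
cautious inference simultaneously.

\begin{corollary}\label{joint}
Let $\mathbf A$ and $\mathbf B$ be database collections over the same scheme. There
is a program with a propositional atom $g$ such that $g$ is true in some minimal
founded model exactly on $\mathbf A$, and false in some minimal founded model
exactly on $\mathbf B$, if and only if
\[
\mathbf A\in\Sigma_2^P,\qquad\mathbf B\in\NP,\qquad\mathbf A\cup\mathbf B\in\NP .
\]
\end{corollary}
\begin{proof}
Let $R(D)$ contain $\{g\}$ when $D\in\mathbf A$, and $\emptyset$ when
$D\in\mathbf B$. Then $(D,\emptyset)\in\up R$ if and only if $D\in\mathbf B$, and
$(D,\{g\})\in\up R$ if and only if $D\in\mathbf A\cup\mathbf B$. Apply
Theorem~\ref{main}.
\end{proof}

In particular, cautious inference of an atom is in coNP, and the level $\Pi_2^P$ is
reached by negative goals.

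We next remove the denials. Recording their violation in a flag is a familiar
device (see, for example, Alviano et al.\ 2014). Here the flag also switches the
output to a default answer.

\begin{lemma}\label{default}
Let $P$ express $R$. Let $F$ be a possibly empty semipositive program, with fresh
derived predicates and only constants of $P$, which on every $D$ computes an answer
$f(D)\in R(D)$ in predicates $p_1$, $p\in\tau$. Obtain $P^\circ$ from $P$ by
renaming each $p\in\tau$ to $p_0$, replacing each denial $\leftarrow\pr{Body}$ by
$z\leftarrow\pr{Body}$ with $z$ fresh, and adding $F$ and the rules
\[
p(\bar X)\leftarrow p_0(\bar X),\neg z\qquad\qquad
p(\bar X)\leftarrow p_1(\bar X),z\qquad(p\in\tau).
\]
Then $P^\circ$ expresses $R$.
\end{lemma}
\begin{proof}
Let $M$ be a founded model of $P^\circ_D$. On the predicates of $F$, both $M$ and
$\Gamma_{P^\circ_D}(M)$ consist exactly of the atoms computed by $F$. If $z\in M$,
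the rules with $\neg z$ are absent from the reduct. Then $M|_\tau\subseteq f(D)$
because $M$ is founded, and $M|_\tau\supseteq f(D)$ because $M$ is a model. So these
models yield only the answer $f(D)$.

For a founded model $N$ of the renamed $P_D$, let $N^*$ be $N$ together with the
atoms computed by $F$ and the atoms $p(\bar a)$ with $p_0(\bar a)\in N$. This is a
founded model of $P^\circ_D$ without $z$. Conversely, if $z\notin M$, the
restriction $N$ of $M$ to the predicates of the renamed $P$ satisfies the denials.
It is founded, since the new rules derive none of its atoms, and $N^*\subseteq M$.
Also, $N\subseteq N'$ if and only if $N^*\subseteq N'^*$. By Lemma~\ref{down}, the
minimal founded models without $z$ are the $N^*$ with $N$ minimal founded. These
yield exactly $R(D)$.
\end{proof}

\begin{theorem}\label{bound}
For every database collection $\mathbf A$ in $\Sigma_2^P$ there is a nonrecursive
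program $P$ without denials, whose only disjunctive rule is $t\vee u\leftarrow$, and
a propositional atom $g$, such that
\[
D\in\mathbf A\iff g\in M\text{ for some }M\in\MF(P_D).
\]
Hence these programs capture $\Sigma_2^P$ under brave inference and, with the goal
$\neg g$, capture $\Pi_2^P$ under cautious inference.
\end{theorem}
\begin{proof}
Let $R(D)$ be $\{\emptyset,\{g\}\}$ for $D\in\mathbf A$ and $\{\emptyset\}$
otherwise. Its graph is in $\Sigma_2^P$ and its upward closure is trivial. Take the
program of Theorem~\ref{main}(iii) and apply Lemma~\ref{default} with $F$ empty.
This introduces neither recursion nor disjunction. The matching upper bounds follow
by guessing a model and checking that it is minimal founded.
\end{proof}

The disjunctive fact cannot be dropped unless $\NP=\coNP$. Without disjunction the
minimal founded models are the stable ones (FGG, Proposition~1), and brave
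inference is in NP.

\section{Head-Cycle-Free Programs}

The program of Theorem~\ref{bound} lies in the class proposed by FGG, so reasoning
in that class is as hard as in general. To settle the cost of computing a single
model, we determine the search queries of the class on ordered databases.

\begin{theorem}\label{odd}
For a search query $R$ on ordered databases the following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is expressed by an odd-cycle-free program;
\item[(ii)] $R\in\CC$ and $R$ is total;
\item[(iii)] $R$ is expressed by a head-cycle-free, odd-cycle-free program whose
only disjunctive rules are two ground facts.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i). Let the odd-cycle-free program $P$ express $R$. Then
$R\in\CC$ by Theorem~\ref{main}. Replace each ground rule of $P_D$ by one normal rule
for each head atom. The dependency graph is unchanged, so by Fact~\ref{dung} the new
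program has a stable model $N$. This is a model of $P_D$ with $N=\Gamma_{P_D}(N)$. By
Lemma~\ref{down} it includes a minimal founded model, so $R$ is total.

Assume (ii) and let $B$ be given by Proposition~\ref{core}. Since $R$ is total,
$R(D)=\{I|_\tau:I\in\Min(B,D)\}$. We use four copies $q^0,\dots,q^3$ of each derived
predicate $q$ of $B$, and four new atoms $w_0,\dots,w_3$. Indices are taken
modulo~4. The program $P$ is
\[
\begin{array}{lll}
c_1: & w_0\vee w_2\leftarrow\qquad w_1\vee w_3\leftarrow\\
c_2: & q^i(\bar X)\leftarrow w_i & (q\text{ derived in }B)\\
c_3: & \text{the $i$-th copy of each definite rule of }B\\
c_4: & w_i\leftarrow\neg q^{i+1}(\bar X),\ \neg q'^{\,i+1}(\bar X) &
       (q(\bar X)\vee q'(\bar X)\leftarrow\text{ a guess of }B)\\
c_5: & p(\bar X)\leftarrow p^i(\bar X),\ p^{i+1}(\bar X),\ p^{i+2}(\bar X) & (p\in\tau).
\end{array}
\]
No positive edge enters an atom $w_i$, so $P$ is head-cycle-free. Let group $i$
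consist of $w_i$ and the $i$-th copy. Base and output atoms lie on no cycle. Among
the other atoms, positive edges stay inside a group, and negative edges go from
group $i+1$ to group $i$. The number of negative edges on a cycle is thus a multiple
of four, and $P$ is odd-cycle-free.

By $c_1$, $c_2$ and $c_5$, every derived atom belongs to $\Gamma_{P_D}(M)$, whatever
$M$ is. The founded models are therefore all the models whose base atoms are those
of $D$. The output predicates occur in no body. So it suffices to find the minimal
such models of $c_1$--$c_4$, and then to apply $c_5$.

Write a model of $c_1$--$c_4$ as $(A,I_0,\dots,I_3)$, where $A$ is the set of indices
$i$ with $w_i$ true and $I_i$ is the content of copy $i$. The rules say that
\begin{itemize}
\item $A$ meets both $\{0,2\}$ and $\{1,3\}$;
\item each $I_i$ is closed under the definite rules of $B$;
\item if $i\in A$, then $I_i$ is full, that is, it contains all derived atoms of $B$;
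\item if $i\notin A$, then $I_{i+1}$ is a model of $B$.
\end{itemize}
If $|A|\ge3$, then $A$ contains $i,i+1,i+2$ for some $i$. As $I_{i+1}$ is full, it is
a model of $B$, and $i$ can be removed from $A$. Hence in a minimal model
$A=\{i,i+1\}$ for some $i$. Models with different sets $A$ of this form are
incomparable.

For $A=\{i,i+1\}$ the conditions reduce to the following: $I_i$ and $I_{i+1}$ are
full, $I_{i+2}$ is closed under the definite rules, and $I_{i+3}$ is a model of $B$.
The minimal models are thus exactly those in which $I_{i+2}$ is the least closed set
and $I_{i+3}\in\Min(B,D)$. In particular $I_{i+2}\subseteq I_{i+3}$. The three triples
of $c_5$ which involve copy $i+2$ contribute $I_{i+2}|_\tau$, and the fourth
contributes $I_{i+3}|_\tau$. The output is $I_{i+3}|_\tau$, so $P$ expresses $R$.
\end{proof}

With one disjunctive fact, or with stratified negation, the expressive power is
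different. The upper bound in the next theorem uses the known techniques of
evaluation by components and of signings (Turner 1994).

\begin{theorem}\label{easy}
For a search query $R$ on ordered databases the following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is expressed by a stratified head-cycle-free program;
\item[(ii)] $R$ is expressed by an odd-cycle-free program with at most one
disjunctive rule, which is ground;
\item[(iii)] $R\in\CC$, and some polynomial-time algorithm maps every $D$ to a member
of $R(D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (iii). We may take the algorithm to be generic, so by Fact~\ref{ptime} it is
computed by a semipositive program $F$. Apply Lemma~\ref{default} to $F$ and the
program of Theorem~\ref{main}(iii). The result is stratified. Its only disjunctive
rule is $t\vee u\leftarrow$, whose atoms lie on no cycle. This gives (i) and (ii).

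Assume (i) or (ii). By Theorem~\ref{main} and Fact~\ref{smmf}, it suffices to compute
a stable model of the ground instantiation $\Pi$ of $P_D$ in polynomial time. List
the strongly connected components $C_1,C_2,\dots$ of its dependency graph so that
edges go forward. Attach each rule to the last component which meets its head.

Suppose $M$ has been defined on the components before $C_j$. Take the rules attached
to $C_j$ whose earlier body literals are true and whose earlier head atoms are false,
and erase these literals and atoms. This gives a program $\Pi_j$ over $C_j$. We let
$M\cap C_j$ be a stable model of $\Pi_j$. The final $M$ is a model of $\Pi$, and it is
stable. Indeed, let $N\subsetneq M$ be a model of $\Pi/M$ and let $C_j$ be the first
component on which $N$ and $M$ differ. Then $N\cap C_j$ is a smaller model of
$\Pi_j/(M\cap C_j)$, a contradiction.

It remains to find a stable model of $\Pi_j$. In case (i), $\Pi_j$ is head-cycle-free
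and has no negation, so Fact~\ref{bzp} applies.

In case (ii), split $C_j$ into sides $S$ and $T$ by the parity of the number of
negative edges on a path from a fixed atom. This is well defined, because $C_j$ is
strongly connected and has no odd cycle. Positive edges stay within a side and
negative edges change sides. Name the sides so that the disjunctive rule of $\Pi_j$,
if there is one, has a head atom in $S$. If it also has head atoms in $T$, its body
is empty, and we move these atoms, negated, to the body. A stable model of the
modified program is stable for $\Pi_j$, since every subset of it which satisfies the
original reduct satisfies the modified reduct.

Now the program is a union $\Pi_S\cup\Pi_T$. The rules of $\Pi_S$ have heads and
positive bodies in $S$ and negate only atoms of $T$. The same holds for $\Pi_T$ with
the sides exchanged, and $\Pi_T$ is normal. Put $X_0=S$. Let $Y_k$ be the least model
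of $\Pi_T/X_k$, and let $X_{k+1}\subseteq X_k$ be a minimal model of $\Pi_S/Y_k$. The
sets $X_k$ decrease and the sets $Y_k$ increase, so by induction $X_k$ is a model of
$\Pi_S/Y_k$ and $X_{k+1}$ exists. It can be found in polynomial time, because each
minimal model is the least model of a program obtained by keeping one head atom of
the disjunctive rule. After at most $|S|+1$ rounds $X_{k+1}=X_k$, and then
$X_k\cup Y_k$ is stable.
\end{proof}

\begin{corollary}\label{conj}
There are fixed head-cycle-free, odd-cycle-free programs $P$ and $P'$ such that
\begin{enumerate}
\item brave inference for $P$ is $\Sigma_2^P$-complete, and cautious inference of a
negative literal is $\Pi_2^P$-complete;
\item $P'_D$ has a minimal founded model for every $D$, but computing one is
$\NP$-hard.
\end{enumerate}
Unless $\mathrm P=\NP$, part 2 needs two disjunctive ground rules, and two suffice.
\end{corollary}
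\begin{proof}
For $P$, apply Theorem~\ref{bound} to a $\Sigma_2^P$-complete collection. For $P'$, let
$D$ be an ordered graph, and let $R(D)$ be $\{\emptyset\}$ if $D$ is 3-colourable and
$\{\{g\}\}$ otherwise. This query is total and belongs to $\CC$. Any minimal founded
model of the program given by Theorem~\ref{odd} decides 3-colourability. The
arguments for totality in Theorem~\ref{odd} and for the algorithm in
Theorem~\ref{easy} do not use the order. They give the existence of a model for every
$D$ and the last assertion.
\end{proof}

These programs also meet the informal condition in the conjecture of FGG: each of
their minimal founded models contains exactly one head atom of each disjunctive
rule. For $P'$ this was shown in the proof of Theorem~\ref{odd}. For $P$, the atom $u$
can be deleted from any model.

Parts 1 and 2 of the corollary do not depend on the issue raised in
Example~\ref{variant}. Call a model \emph{strictly founded} if its atoms are derivable
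after the head atoms outside it have been deleted. Add to $P$ the rules
$q(\bar X)\vee t\leftarrow$ for the predicates $q$ of $s_2$. Add to $P'$ a fact $t$ and
the same rules for all its derived predicates. This creates no edges and, apart from
the new atom $t$ in $P'$, does not change the minimal founded models. All such models
of $P'$, and all those of $P$ without $z$, become strictly founded. Since $g$ is true
only in models of $P$ without $z$, both hardness results hold under the stricter
reading. Our exact characterizations concern Definition~\ref{mf} only, because
Lemma~\ref{down} fails for strictly founded models.

\section{Comparison with Perfect and Stable Models}

The condition on $\up R$ reflects the fact that the output is part of the model being
minimized. We now allow the answer to be decoded from the model. The condition which
takes its place is a polynomially bounded optimization problem. The connection between
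such problems and the selection of a minimal solution goes back to Chen and Toda
(1995).

\begin{definition}\rm
A \emph{ranking} of $R$ is a sequence $F_0,F_1,\dots$ of search queries with the schemes
of $R$, and a common set $W$, such that
\begin{enumerate}
\item the set $\{(D,k,O):O\in F_k(D)\}$ is in NP;
\item for some fixed $d$, $F_k(D)=\emptyset$ whenever $k\ge n^d-1$;
\item for each $D$, either $R(D)$ and all the $F_k(D)$ are empty, or there is a first
nonempty $F_k(D)$ and it is included in $R(D)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{rank}
For a search query $R$ the following are equivalent:
\begin{enumerate}
\item[(i)] $R(D)=\{h(D,M):M\in\MF(P_D)\}$ for all $D$, for some program $P$ and some
generic polynomial-time mapping $h$ to $\tau$-instances over $U_D$;
\item[(ii)] the graph of $R$ is in $\Sigma_2^P$ and $R$ has a ranking.
\end{enumerate}
If $R$ is total, they are also equivalent to:
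\begin{enumerate}
\item[(iii)] a stratified program expresses $R$ under perfect model semantics.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i) or (iii) the graph is in $\Sigma_2^P$, by guessing and checking a model.
Under (i), let $F_k(D)$ consist of the $h(D,M)$ with $M$ a founded model of $k$ atoms.
A founded model of least size is minimal founded by Lemma~\ref{down}, so this is a
ranking.

Under (iii), let $k(M)$ be the number whose digits are the sizes of $M$ on the
successive strata, with the lowest stratum most significant and a radix larger than
the Herbrand base. There is a fixed number of strata, so $k(M)$ is polynomially
bounded. Let $F_k(D)$ consist of the $M|_\tau$ with $M$ a model of $P_D$ and $k(M)=k$.
A model with least $k(M)$ is perfect. Otherwise we could shrink it on some stratum
and make all higher atoms true, obtaining a model with a smaller value. So this is a
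ranking.

Assume (ii) and put $L=n^d$. Given a linear order $\le$ of $U_D$, identify $d$-tuples
with $0,\dots,L-1$. For $k<L$ and a $\tau$-instance $O$ over $U_D$, let
$\pr{code}(\le,k,O)$ consist of the atoms
\[
\begin{array}{ll}
\pr{ord}(a,b) & \text{for }a\le b,\\
\pr{low}(j)\text{ and }\pr{val}_p(j,\bar a) & \text{for }j<k,\ p\in\tau\text{ and all }\bar a,\\
\pr{val}_p(k,\bar a) & \text{for }p(\bar a)\in O .
\end{array}
\]
If $k<k'$, then $\pr{code}(\le,k,O)\subseteq\pr{code}(\le,k',O')$ for all $O,O'$. The
instance $O$ is recovered from its code by the rules
\begin{equation}\label{decode}
p(\bar X)\leftarrow\pr{val}_p(K,\bar X),\ \neg\pr{low}(K)\qquad(p\in\tau).
\end{equation}
Let $R'(D)$ consist of all $\pr{code}(\le,k,O)$ such that $O\in R(D)$ and either
$O\in F_k(D)$ or $k=L-1$. The graph of $R'$ is in $\Sigma_2^P$, and decoding maps
$R'(D)$ onto $R(D)$.

Call $\pr{code}(\le,k,O)$ \emph{feasible} if $O\in F_k(D)$. If $R(D)$ is empty, there are
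no feasible codes and $R'(D)$ is empty. Otherwise let $k^*<L-1$ be least with
$F_{k^*}(D)\ne\emptyset$. The feasible codes of level $k^*$ belong to $R'(D)$. Every
feasible code, and every member of $R'(D)$, includes one of them. Hence an instance
includes a member of $R'(D)$ if and only if it includes a feasible code, which is an
NP condition. So $R'\in\CC$, and Theorem~\ref{main} gives (i), with $h$ defined
by~(\ref{decode}).

If $R$ is total, so is $R'$. Let $B$ be the basic program of Proposition~\ref{core}
for $R'$. Build a stratified program whose first stratum above the database consists
of $s_3$ and
\[
\pr{le}(X,Y)\vee\pr{le}(Y,X)\leftarrow\qquad\qquad
\pr{le}(X,Z)\leftarrow\pr{le}(X,Y),\ \pr{le}(Y,Z).
\]
Every total preorder includes a linear order, so the minimal models of this stratum
are the linear orders. Above it place $s_5$, then $B$, and then the
rules~(\ref{decode}). The stratum $B$ yields exactly $R'(D)$, and the last one yields
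$R(D)$. This proves (iii).
\end{proof}

For comparison, stable models express all search queries with a $\Sigma_2^P$ graph, and
no others. This is implicit in the work of Eiter, Gottlob and Mannila (1997), and can
be seen as follows. The query $\{\emptyset\}\cup\{O\cup\{g\}:O\in R(D)\}$, with $g$
fresh, has the ranking with $F_0(D)=\{\emptyset\}$ and all other $F_k(D)$ empty. Take
the stratified program given by Theorem~\ref{rank} and add the denial
$\leftarrow\neg g$. The upper bound is again by guessing and checking.

The differences are already visible for queries with exactly one answer. For a
collection $\mathbf A$, let $\chi_{\mathbf A}(D)$ be $\{\{g\}\}$ if $D\in\mathbf A$ and
$\{\emptyset\}$ otherwise. Recall that $\Theta_2^P$ is polynomial time with one round
of parallel NP queries (Wagner 1990).

\begin{corollary}\label{three}
The query $\chi_{\mathbf A}$ is expressible
\begin{enumerate}
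\item under minimal founded semantics if and only if $\mathbf A\in\coNP$;
\item by a stratified program under perfect model semantics, or equivalently under
minimal founded semantics with polynomial-time decoding, if and only if
$\mathbf A\in\Theta_2^P$;
\item under stable model semantics if and only if $\mathbf A\in\Sigma_2^P\cap\Pi_2^P$.
\end{enumerate}
Minimal founded and stable model semantics express the same search queries if and
only if $\NP=\coNP$.
\end{corollary}
\begin{proof}
Part 1 is Corollary~\ref{joint} with $\mathbf B$ the complement of $\mathbf A$. Part 3
holds because the graph of $\chi_{\mathbf A}$ is in $\Sigma_2^P$ exactly when
$\mathbf A$ and its complement are.

For part 2 we use Theorem~\ref{rank}. Given a ranking, ask in parallel, for every $k$,
whether $\emptyset\in F_k(D)$ and whether $\{g\}\in F_k(D)$. The replies decide
$\mathbf A$. Conversely, take a $\Theta_2^P$ algorithm for $\mathbf A$ and use the
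standard census argument. Let $F_k(D)$ consist of the results, written $\{g\}$ or
$\emptyset$, obtained as follows: choose an ordering of $U_D$ to encode $D$, reply
``no'' to exactly $k$ of the oracle queries, and reply ``yes'' to the others, for which
witnesses must exist. For the least possible $k$ all replies are correct, so this is a
ranking.

If the two semantics express the same queries, parts 1 and 3 give $\NP\subseteq\coNP$.
If $\NP=\coNP$, every $\Sigma_2^P$ graph is in NP, and then so is its upward closure.
\end{proof}

Part 1 justifies the claims about minimal founded semantics in Example~2.

\section{Conclusion}

The search queries expressible under minimal founded semantics are those with a
$\Sigma_2^P$ graph and an NP upward closure. The capturing theorem of FGG is the case of
a single output atom. The characterization also shows that the semantics is weaker than
stable model semantics for search queries, unless $\NP=\coNP$, while its head-cycle-free
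fragment remains complete for the second level of the polynomial hierarchy.

Some questions remain open. Theorems~\ref{odd} and~\ref{easy} assume ordered databases,
and we have no exact description of these fragments without an order. We have not
characterized the search queries of nonrecursive programs without denials. It would also
be useful to find a large syntactic class of disjunctive programs with negation for which
minimal founded reasoning does drop to the first level.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abiteboul, S., Hull, R. and Vianu, V. 1995. \emph{Foundations of Databases}. Addison-Wesley.
\item Aguado, F., Cabalar, P., Mu\~niz, B., P\'erez, G. and Vidal, C. 2025. Comparing non-minimal semantics for disjunction in answer set programming. arXiv:2507.18198.
\item Alviano, M., Faber, W. and Woltran, S. 2014. Complexity of super-coherence problems in ASP. \emph{Theory and Practice of Logic Programming} 14. arXiv:1212.5895.
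\item Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. \emph{Annals of Mathematics and Artificial Intelligence} 12, 53--87.
\item Ben-Eliyahu-Zohary, R. and Palopoli, L. 1997. Reasoning with minimal models: efficient algorithms and applications. \emph{Artificial Intelligence} 96, 421--449.
\item Chen, Z.-Z. and Toda, S. 1995. The complexity of selecting maximal solutions. \emph{Information and Computation} 119, 231--239.
\item Dung, P. M. 1992. On the relations between stable and well-founded semantics of logic programs. \emph{Theoretical Computer Science} 105, 7--25.
\item Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. \emph{Annals of Mathematics and Artificial Intelligence} 15, 289--323.
\item Eiter, T., Gottlob, G. and Mannila, H. 1997. Disjunctive Datalog. \emph{ACM Transactions on Database Systems} 22, 364--418.
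\item Furfaro, F., Greco, G. and Greco, S. 2004. Minimal founded semantics for disjunctive logic programs and deductive databases. \emph{Theory and Practice of Logic Programming} 4. arXiv:cs/0312028.
\item Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. \emph{New Generation Computing} 9, 365--385.
\item Greco, S., Molinaro, C., Trubitsyna, I. and Zumpano, E. 2010. NP Datalog: a logic language for expressing NP search and optimization problems. \emph{Theory and Practice of Logic Programming} 10. arXiv:0911.2785.
\item Greco, S. and Sacc\`a, D. 2002. Search and optimization problems in Datalog. In \emph{Computational Logic: Logic Programming and Beyond}, LNCS 2408. Springer.
\item Leone, N., Palopoli, L. and Sacc\`a, D. 1999. On the complexity of search queries. In \emph{Fundamentals of Information Systems}. Kluwer.
\item Papadimitriou, C. H. 1985. A note on the expressive power of Prolog. \emph{Bulletin of the EATCS} 26, 21--23.
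\item Przymusinski, T. C. 1991. Stable semantics for disjunctive programs. \emph{New Generation Computing} 9, 401--424.
\item Shen, Y.-D. and Eiter, T. 2019. Determining inference semantics for disjunctive logic programs. \emph{Artificial Intelligence} 277.
\item Turner, H. 1994. Signed logic programs. In \emph{Proceedings of the International Logic Programming Symposium}. MIT Press.
\item Wagner, K. W. 1990. Bounded query classes. \emph{SIAM Journal on Computing} 19, 833--846.
\end{list}

\end{document}
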